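# Near-Optimal Incentives for Adversarial Users and Randomly Drawn Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform with $n$ items can pay a user to switch from one item to another, and it observes only whether the offer is accepted. We determine how fast the roughly $n^2$ incentives can be learned when users are chosen by an adaptive adversary and switches are drawn i.i.d. from an unknown distribution, independently of the current user. Regret is measured in the platform's true utility, against the best unrestricted table of incentives under that distribution. If each user's costs are differences of item values, the minimax regret is $\min\{T,n^{1/4}T^{3/4},n^{2/3}T^{2/3}\}$ up to logarithmic factors. If costs only obey the triangle inequality, the middle term disappears and learning each switch separately is near-optimal. Our upper bound follows from a general theorem for i.i.d. contexts: any class of costs of pseudo-dimension $d$, with $s$ candidate targets per round, admits regret $O((sd)^{1/4}T^{3/4}\log^2T)$. This also covers contextual pricing for an arbitrary sequence of linear buyers. The algorithm is explicit but takes exponential time.

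## 1 Introduction

Rental and mobility platforms use discounts to steer demand toward neglected options. The discount a user requires is private, differs between users, and depends on the item given up and the item offered. A platform that learns every such switch separately needs a number of users quadratic in the size of its catalogue.

Hirnschall et al. (2018) proposed sharing information across switches through structure, in particular the triangle inequality. Their experiments show a clear benefit. Their guarantee, however, concerns a convex surrogate of the utility, and it is no better than the guarantee for independent learning. This leaves open whether structure provably speeds up the learning of *optimal* incentives.

The difficulty is that structure belongs to individual users, whereas an incentive must suit the whole population. Each user may be described by $n$ item values, but a population has no such short description. If users arrive adversarially, there is not even a fixed population to estimate. We show that the simplicity of individual users suffices nonetheless, provided the switches are drawn at random.

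### Our Contributions

All results assume i.i.d. contexts that are independent of the current user.

- **Adversarial users:** For every class of costs of pseudo-dimension $d$, our algorithm, Audited Online Learning (AuOL), has regret $O((sd)^{1/4}T^{3/4}\log^2T)$ against all policies. It chooses both the target and the incentive, and needs no stationarity, smoothness or bound on the number of user types.
- **The value of structure:** We determine the minimax regret, up to logarithms, for quasi-linear and for hemimetric users. With one target per round and a fixed small accuracy, the first class needs a number of users nearly linear in $n$, and the second needs a quadratic number.
- **Sporadic audits:** The algorithm protects its forecasts against imaginary auditors who occasionally see a user's entire cost function. No audit ever takes place. Finer features of the acceptance curve need fewer audits, which gives the optimal exponent.

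## 2 Preliminaries

**Platform.** There is a set $\mathcal X$ of contexts, each with $s$ candidate targets. A user is a cost function $c:\mathcal X\times[s]\to[0,\infty)$ from a known class $\mathcal C$.

In the *marketplace* with $n$ items, the ordered pairs $i\to j$ are partitioned into known lists. Each list has a common origin $i$ and at most $s$ targets, and the lists are the contexts. Short lists are padded by repetition. For $s=1$, a context is a single switch.

**Offers.** Round $t\in[T]$ proceeds as follows.

1. An adversary who knows the past announces utility gains $u^t:\mathcal X\times[s]\to[0,1]$ and secretly picks $c^t\in\mathcal C$.
2. A context $x^t$ is drawn from a fixed unknown distribution $\mathcal D$, independently of everything so far.
3. The platform picks a target $j^t$ and an incentive $p^t\in[0,1]$. It observes $y^t=\mathbf 1\{c^t(x^t,j^t)\le p^t\}$ and earns $(u^t(x^t,j^t)-p^t)y^t$.

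**Objective.** The benchmark assigns an arbitrary offer to every context, and withholds it in rounds where it exceeds the gain. With $U^t(x,j,p)=(u^t(x,j)-p)_+\mathbf 1\{c^t(x,j)\le p\}$, define

$$
\mathrm{Regret}(T)=\mathbf E\left[\int\sup_{j,p}\sum_{t}U^t(x,j,p)\,d\mathcal D(x)-\sum_t\big(u^t(x^t,j^t)-p^t\big)y^t\right].
$$

The benchmark knows all $T$ users and is scored on a fresh context. In particular, it dominates the expected earnings, on these users, of every policy fixed in advance.

We assume $T\ge3$ and the usual measurability conditions. Logarithms are natural, and $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 3 Methodology

### Independent Learning

For a single switch, a bandit algorithm on a grid of incentives has regret $\tilde O(T^{2/3})$ (Kleinberg and Leighton 2003). One copy per list gives our baseline.

**Proposition 1.** *In the marketplace, for arbitrary costs, independent learning achieves regret $O(n^{2/3}T^{2/3}\sqrt{\log T})$.*

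This bound is vacuous until $T$ exceeds $n^2$.

### Structural Information

**Hemimetric users.** Costs lie in $[0,1]$ and satisfy $c(i,j)\le c(i,k)+c(k,j)$.

**Quasi-linear users.** A user has item values $v\in[0,1]^n$ and costs $c(i,j)=(v_i-v_j)_+$. Every such user is hemimetric. Different users may have unrelated values.

**Bounded pseudo-dimension.** More generally, let $d\ge1$ bound the VC dimension of the acceptance sets $\{(x,j,p):c(x,j)\le p\}$, $c\in\mathcal C$. Quasi-linear users have $d\le n$, because they accept exactly when a linear function of $v$ is at most $p$.

## 4 Learning with Sporadic Audits

The algorithm forecasts acceptance probabilities and makes offers based on the forecast. A family of bettors wagers that the forecast is wrong. Each forecast is chosen so that their total wealth barely grows in expectation.

Let $\gamma_0=(sd/T)^{1/4}\log T$. If $\gamma_0>1/2$, we always offer zero, which already meets our bound. Otherwise let $\gamma=2^{-L}$ be the smallest power of two that is at least $\gamma_0$, and set

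$$
\Lambda=L+1,\qquad \mathcal A=[s]\times\{0,\gamma,\dots,1-\gamma\},\qquad N=|\mathcal A|.
$$

For each level $\ell\in\{0,\dots,L\}$, put

$$
\alpha_\ell=\frac{\log N}{2^\ell\gamma^2T},\qquad \lambda_\ell=\frac{2^\ell\gamma}{5},\qquad K_\ell=\frac{\Lambda s2^\ell}{\gamma},\qquad \eta_\ell=\frac1{16\Lambda K_\ell}.
$$

Since $sd\le T/16$ and $2\le N\le T^2$, we have $1/T\le\alpha_\ell<1$.

### From Forecasts to Offers

A *curve* is a function $\mathcal A\to[0,1]$ that is nondecreasing in the incentive for each target. Fix gains $u\in[0,1]^s$ and a forecast curve $f$. Everything in this subsection depends on $(u,f)$.

**Gaps and leaders.** An offer $b=(j,p)\in\mathcal A$ is *feasible* if its margin $\kappa(b)=u_j-p$ is nonnegative. Let $V$ be the maximum of $\kappa(b)f(b)$ over feasible offers, and let $\mathrm{gap}(b)=V-\kappa(b)f(b)\in[0,1]$.

For $\ell<L$, split $[0,1]$ into $2^\ell$ dyadic intervals. Two feasible offers share a level-$\ell$ *cell* if they have the same target and their forecasts lie in the same interval. Level-$L$ cells are singletons. The cells are nested, and level $\ell$ has at most $s2^\ell$ of them. The *leader* of a cell is its offer of smallest gap, with ties broken by a fixed rule.

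**Exploration.** At every level $\ell$, give each leader $b$ the mass

$$
\frac{1}{\Lambda s2^\ell}\cdot\frac{\gamma}{\gamma+\mathrm{gap}(b)}.
$$

These masses sum to at most one. Give the remainder to an offer of zero gap. The resulting distribution $\pi$ is positive on all feasible offers and has expected gap at most $\gamma$.

**Scores.** For $a\in\mathcal A$, let $a^\circ$ be the highest feasible offer with the same target and no larger incentive. Write $G(a)=\mathrm{gap}(a^\circ)$, and let $b_\ell(a)$ be the leader of the level-$\ell$ cell of $a^\circ$. For a function $h$ on offers, define

$$
\nabla_\ell h(a)=\kappa(a^\circ)\big[h(b_\ell(a))-h(b_{\ell-1}(a))\big],
$$

where the second term is omitted for $\ell=0$. Let $\sigma_\ell(a)=-1$ if $\ell\ge1$ and $b_\ell(a)$ has a lower incentive than $b_{\ell-1}(a)$, and let $\sigma_\ell(a)=1$ otherwise. Monotonicity gives

$$
\sigma_\ell(a)\nabla_\ell h(a)=|\nabla_\ell h(a)|\quad\text{for every curve }h. \tag{1}
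$$

Define a linear test $D_\ell$ and, for a curve $F$, a score $S_\ell$:

$$
D_\ell h(a)=\big(1+2^\ell\gamma\,\sigma_\ell(a)\big)\nabla_\ell h(a),\qquad S_\ell(a;F)=D_\ell(F-f)(a)-\frac{G(a)}{2\Lambda}.
$$

A high score means that $a$ has a small gap and that the forecast underrates it at level $\ell$.

### Our Algorithm

**Prototypes.** A user $c$ has the response curve $F_c(x)(j,p)=\mathbf 1\{c(x,j)\le p\}$. We spend the first $T_0=\lceil\sqrt{dT}\rceil$ rounds offering zero and recording contexts. The set $\Theta$ of *prototypes* contains one map $F_c$ for each distinct restriction to these contexts. From now on, $t$ indexes the remaining rounds.

**Auditors.** A *log* $z$ has one entry $z_t\in\Theta\cup\{\emptyset\}$ per round. There is an auditor $(\ell,z)$ for every level and every log, with initial wealth

$$
\mu_\ell(z)=\prod_{t:z_t\ne\emptyset}\frac{\alpha_\ell}{|\Theta|}\prod_{t:z_t=\emptyset}(1-\alpha_\ell).
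$$

In each round the algorithm defines a forecast $f^t(x)$ for every context. Let $V^t(x)$ and $S^t_\ell(x,a;F)$ be the quantities above for $(u^t(x,\cdot),f^t(x))$. An auditor treats its log as true and keeps, for each $x$, a probability distribution on $\mathcal A$:

$$
w^t_{\ell,z}(a\mid x)\ \propto\prod_{\tau<t:\ z_\tau\neq\emptyset}\Big(1+\lambda_\ell S^\tau_\ell\big(x,a;z_\tau(x)\big)\Big). \tag{2}
$$

The factors are positive by Lemma 1.

**Bets.** Suppose the context is $x$, the forecast is $f$, the offer is $b\sim\pi$ and the response is $y$. Let $e$ be the function equal to $(y-f(b))/\pi(b)$ at $b$ and zero elsewhere. The wealth of auditor $(\ell,z)$ is multiplied by $1+R_{\ell,z}$, where

$$
R_{\ell,z}=\eta_\ell\sum_a w^t_{\ell,z}(a\mid x)\,D_\ell e(a).
$$

One further bettor, the *accountant*, starts with wealth one and has return $R_0=\frac\gamma2\kappa(b)(f(b)-y)$. It profits when the platform overestimates its own earnings.

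**Forecasts.** Let $\Psi^t_x(f,F)$ be the wealth-weighted average of all expected returns when $b\sim\pi$ and $y\sim\mathrm{Bernoulli}(F(b))$. Choose a distribution $P^t_x$ on curves with values in $\{0,1/T,\dots,1\}$ such that

$$
\mathbf E_{f\sim P^t_x}\Psi^t_x(f,F)\le 1/T\quad\text{for every curve }F. \tag{3}
$$

One exists by Lemma 3. For definiteness we take the one of least Euclidean norm.

> **Algorithm 1: AuOL – Audited Online Learning**
>
> Build $\Theta$ and initialize the wealths. In each remaining round $t$:
>
> 1. Receive $u^t$ and draw a fresh seed $\omega^t$ uniformly from $[0,1]$.
> 2. For each $x$, let $f^t(x)$ be the sample from $P^t_x$ determined by $\omega^t$.
> 3. Observe $x^t$ and offer $b^t\sim\pi$, computed from $(u^t(x^t,\cdot),f^t(x^t))$.
> 4. Observe $y^t$ and update all wealths.

Step 2 is evaluated only when needed: the stored wealths, gains and seeds determine $f^1(x^t),\dots,f^t(x^t)$ recursively. The number of auditors is exponential in $T$.

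**Relation to existing approaches.** Forecasting against bettors is defensive forecasting (Vovk, Takemura and Shafer 2005), with the minimax step familiar from calibration (Foster and Vohra 1998). The distribution $\pi$ is a multiscale form of inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). Cesa-Bianchi et al. (2017) use chaining under partial feedback. Rule (2) is the Prod update (Cesa-Bianchi, Mansour and Stoltz 2007), applied as in label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz 2005). Experts that guess the labels of a few rounds appear in Ben-David, Pál and Shalev-Shwartz (2009) and Raman, Subedi and Tewari (2024).

Here, one guessed user updates the auditor in all contexts at once, and the audit rate decreases with the level. Level $\ell$ is $2^\ell$ times as expensive to explore as level zero. By (1), its tests have second moments controlled by their means, whose forecasts are of order $2^{-\ell}$. It therefore needs $2^\ell$ times fewer audits, and the two factors cancel.

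## 5 Performance Guarantees and Analysis

All proofs are in the supplement.

### General Bounds

**Theorem 1.** *Let $\mathcal C$ have pseudo-dimension at most $d$. For every context distribution and every adaptive adversary in the protocol of Section 2, AuOL satisfies*

$$
\mathrm{Regret}(T)=O\big((sd)^{1/4}T^{3/4}\log^2T\big).
$$

The constant is universal, and the number of contexts does not appear. For comparison, the standard approach runs Exp4 (Auer et al. 2002) over the best responses to all samples of about $\gamma^{-2}$ users. Its bound has the form $\gamma T+\sqrt{sdT/\gamma^3}$ up to logarithms, which gives the exponent $4/5$.

### Bounds for the Marketplace

**Theorem 2.** *Let $1\le s\le n/2$. In each case below there are lists and a context distribution on which every algorithm has the stated regret against some i.i.d. population of users. This holds even if the context distribution is known and all gains equal one.*

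*(a) For quasi-linear users, $\Omega\big(\min\{T,(sn)^{1/4}T^{3/4},n^{2/3}T^{2/3}\}\big)$.*

*(b) For hemimetric users, $\Omega\big(\min\{T,n^{2/3}T^{2/3}\}\big)$.*

**Corollary 1.** *For $1\le s\le n/2$, the minimax regret, in the worst case over lists and context distributions, is*

$$
\tilde\Theta\big(\min\{T,\ (sn)^{1/4}T^{3/4},\ n^{2/3}T^{2/3}\}\big)
$$

*for quasi-linear users, and $\tilde\Theta(\min\{T,n^{2/3}T^{2/3}\})$ for hemimetric users. Both rates are the same for adaptive and for i.i.d. users.*

For $s=1$, a small average regret $\varepsilon$ thus takes $\tilde\Theta(\min\{n/\varepsilon^4,n^2/\varepsilon^3\})$ quasi-linear users. The triangle inequality alone leaves this number at $\tilde\Theta(n^2/\varepsilon^3)$.

In the survey of Hirnschall et al., the user determines the direction of the switch. Our rates persist in that protocol.

**Corollary 2.** *Suppose an i.i.d. unordered pair is shown to a quasi-linear user, who picks the better item (ties go to the lower index) and is offered the other. Let the benchmark have one incentive per ordered pair. Then the minimax regret is $\tilde\Theta(\min\{T,n^{1/4}T^{3/4},n^{2/3}T^{2/3}\})$.*

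### Bounds for Contextual Pricing

**Corollary 3.** *Suppose buyer $t$ values a product $x$ at $\langle v^t,x\rangle\in[0,1]$, where $v^t\in\mathbb R^d$ is chosen adaptively before the i.i.d. product $x^t$ is drawn. From purchase decisions alone, a seller can achieve regret $O(d^{1/4}T^{3/4}\log^2T)$ against all pricing policies. This is optimal up to logarithms for $2\le d\le T\le d^5$.*

## 6 Related Work

**Learning incentives.** Hirnschall et al. (2018) allow an arbitrary order of switches and prove regret $O(n\sqrt T)$ for convex losses. We require random switches, treat the true utility, and place the structure on users instead of on the competing incentives.

**Contextual pricing.** The closest pricing model is that of Lykouris et al. (2025). They allow adversarial contexts, draw linear buyers i.i.d. from $K$ unknown types, and obtain regret $\tilde O(K\sqrt{dT})$. Xu and Wang (2026) consider one parameter vector with i.i.d. additive noise. Other work lets a single parameter drift within a budget (Feng and Rezaeimoghadam 2026) or allows a budget of corruptions (Castiglioni and Stradi 2026). These guarantees give no sublinear bound when every buyer may be a new, adversarially chosen type.

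**Random contexts and adversarial rewards.** Rakhlin and Sridharan (2016) and Buzaglo and Hazan (2026) compete with a restricted policy class. Neu and Olkhovskaya (2020) compete with all policies when rewards are linear in the context, which threshold responses are not. Harris, Wu and Balcan (2024) allow adversarial followers from a known finite list in Stackelberg games, with bounds polynomial in the length of the list. Our dependence on the number of prototypes is logarithmic.

## 7 Conclusions and Future Work

When switches are random, nearly linearly many quasi-linear users suffice to reach any fixed average regret, however the users arrive. Two limitations remain.

**Computation.** AuOL settles the statistical question only. We do not know whether its rate is attainable in time polynomial in $n$ and $T$.

**Dependence between users and switches.** Some independence is necessary. A quasi-linear user chosen after seeing the list can have any costs in $[0,1]$ on it, which reproduces the instance of Theorem 2(b). Corollary 2 handles one natural form of dependence, and a general treatment is open.

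## A Outline of the Supplement

Section B lists the known results we use, and Section C proves Proposition 1. Section D contains five lemmas, which Section E combines into Theorem 1. Sections F and G prove the lower bounds and the corollaries.

## B Preliminaries

Besides the minimax theorem, Pinsker's inequality and the bound $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, we use three facts.

- **Sauer's lemma.** A class of VC dimension $d$ has at most $(k+1)^d$ traces on $k$ points.
- **Double sampling** (Blumer et al. 1989). Suppose a class of sets has at most $\Pi$ traces on any $2k$ points, and $\varepsilon k\ge8$. The probability that some set of measure above $\varepsilon$ misses $k$ i.i.d. points is at most $2\Pi\,2^{-\varepsilon k/2}$.
- **Exp3.P with doubling** (Auer et al. 2002). With $k$ arms and adaptively chosen rewards in $[0,1]$, the expected regret to the best arm in hindsight after $\tau\le T$ rounds is $O(\sqrt{k\tau\log(kT)})$.

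We also use a rounding fact. Given $(j,p^*)$, let $a=(j,p)\in\mathcal A$, where $p$ is the smallest grid incentive at least $p^*$, or $1-\gamma$ if there is none. In every round and context,

$$
U^t(x,j,p^*)\le U^t(x,a)+\gamma\le\kappa(a^\circ)F_{c^t}(x)(a^\circ)+\gamma. \tag{4}
$$

For the first inequality, either $p^*\le p\le p^*+\gamma$ or the left side is at most $\gamma$. For the second, either $a=a^\circ$ or $U^t(x,a)=0$.

## C Proof of Proposition 1

We may assume $T\ge n^2$. Use a grid of $q=\lceil(T/n^2)^{1/3}\rceil$ incentives. On each list $x$, with $|x|$ targets, run Exp3.P with rewards $U^t(x,\cdot)$. If it selects an infeasible offer, offer zero and report reward zero.

Conditioning on the contexts and applying Jensen's inequality bounds its expected regret on its own rounds by $O(\sqrt{|x|qT\mathcal D(x)\log T})$.

For each arm $a$, the sum $\sum_t(\mathbf 1\{x^t=x\}-\mathcal D(x))U^t(x,a)$ is a martingale with second moment at most $T\mathcal D(x)$. The expected maximum of its absolute value over arms is therefore at most $\sqrt{|x|qT\mathcal D(x)}$.

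Since $\sum_x|x|\le n^2$, Cauchy–Schwarz and rounding give total regret $O(n\sqrt{qT\log T}+T/q)$. ∎

## D Lemmas

The first lemma splits the true utility of an offer into scores.

**Lemma 1.** *For all gains, curves $f,F$ and offers $a\in\mathcal A$, we have $|\lambda_\ell S_\ell(a;F)|\le1/2$ and*

$$
\kappa(a^\circ)F(a^\circ)\le V+4\gamma\Lambda+\sum_{\ell=0}^L\Big(S_\ell(a;F)-\lambda_\ell S_\ell(a;F)^2\Big).
$$

*Proof.* Fix $\ell$. Write $X=\nabla_\ell F(a)$, $Y=\nabla_\ell f(a)$, $G=G(a)$ and $\epsilon=2^\ell\gamma\le1$. By (1), $X$ and $Y$ have the same sign, so $|X-Y|\le1$ and $|S_\ell|\le5/2$. This gives the first claim. Also by (1),

$$
S_\ell=X-Y+\epsilon(|X|-|Y|)-\frac G{2\Lambda},\qquad
\lambda_\ell S_\ell^2\le\frac\epsilon2|S_\ell|\le\epsilon(|X|+|Y|)+\frac G{4\Lambda}.
$$

For $\ell\ge1$, both leaders lie in one level-$(\ell-1)$ cell, so $|Y|\le2^{1-\ell}$. This is trivially true for $\ell=0$. Hence

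$$
S_\ell-\lambda_\ell S_\ell^2\ge X-Y-4\gamma-G/\Lambda .
$$

Sum over $\ell$. The terms $X-Y$ telescope to $\kappa(a^\circ)(F-f)(a^\circ)$, and $\kappa(a^\circ)f(a^\circ)+G=V$. ∎

**Lemma 2.** *All returns lie in $[-1/2,1/2]$. If $b\sim\pi$ and $y\sim\mathrm{Bernoulli}(F(b))$, a level-$\ell$ auditor with weights $w$ satisfies*

$$
\mathbf E\log(1+R)\ge\eta_\ell\Big(\sum_aw(a)S_\ell(a;F)-\frac\gamma{2\Lambda}\Big).
$$

*Proof.* The variable $D_\ell e(a)$ vanishes unless $b\in\{b_\ell(a),b_{\ell-1}(a)\}$, and then its absolute value is at most $2/\pi(b)$. Both leaders have gap at most $G(a)$, so in that case $1/\pi(b)\le K_\ell(\gamma+G(a))$. Therefore

$$
|D_\ell e(a)|\le4K_\ell,\qquad \mathbf E\,(D_\ell e(a))^2\le8K_\ell(\gamma+G(a)).
$$

The first bound gives $|R|\le1/4$, and the accountant has $|R_0|\le\gamma/2$. The second bound and Jensen's inequality give

$$
\mathbf ER^2\le\eta_\ell\sum_aw(a)\frac{\gamma+G(a)}{2\Lambda}.
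$$

Since $\mathbf Ee=F-f$ on feasible offers, $\mathbf ER=\eta_\ell\sum_aw(a)D_\ell(F-f)(a)$. Now apply $\log(1+R)\ge R-R^2$. ∎

**Lemma 3.** *A distribution satisfying (3) exists. The final total wealth $W$ satisfies $\mathbf E\log W\le 1+\log(\Lambda+1)$.*

*Proof.* The curves form a compact convex set, and $\Psi^t_x(f,F)$ is affine in $F$. Given $F$, round its values down to multiples of $1/T$. The result is a curve $f$ for which every expected return is at most $1/T$. The minimax theorem gives (3).

The seed $\omega^t$ is independent of the past, of $c^t$ and of $x^t$. By (3), expected total wealth grows by a factor of at most $1+1/T$ per round. It starts at $\Lambda+1$, and Jensen's inequality completes the proof. ∎

For the next two lemmas, condition on the first $T_0$ rounds. Let $F^t=F_{c^t}$, and let $\theta^t\in\Theta$ be the prototype that agrees with $F^t$ on the recorded contexts.

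For each level define a random log $Z^\ell$ by setting $Z^\ell_t=\theta^t$ with probability $\alpha_\ell$ and $Z^\ell_t=\emptyset$ otherwise. The coins are independent of each other and of the entire interaction, and they exist only in the analysis. Abbreviate

$$
A^t_\ell(x;F)=\sum_aw^t_{\ell,Z^\ell}(a\mid x)\,S^t_\ell(x,a;F).
$$

This auditor tracks the best offer in every context, yet it cannot profit much on the realized contexts.

**Lemma 4.** *For every realization of the interaction and all $\ell$, $x$ and $a$, writing $s_t=S^t_\ell(x,a;\theta^t(x))$,*

$$
\sum_t(s_t-\lambda_\ell s_t^2)\le\mathbf E_{\rm coins}\sum_tA^t_\ell(x;\theta^t(x))+5\gamma T .
$$

*Proof.* The unnormalized weights in (2) initially sum to $N$. An audited round multiplies their sum by $1+\lambda_\ell A^t_\ell(x;\theta^t(x))$ and the weight of $a$ by $1+\lambda_\ell s_t$. Thus

$$
\sum_{t\text{ audited}}(\lambda_\ell s_t-\lambda_\ell^2s_t^2)\le\log N+\lambda_\ell\sum_{t\text{ audited}}A^t_\ell(x;\theta^t(x)).
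$$

The $s_t$ do not depend on the coins, and $A^t_\ell$ depends only on coins before round $t$. Take expectations and divide by $\alpha_\ell\lambda_\ell=\log N/(5\gamma T)$. ∎

**Lemma 5.** *For every level $\ell$,*

$$
\mathbf E\sum_tA^t_\ell\big(x^t;F^t(x^t)\big)\le\frac{\gamma T}{2\Lambda}+O\Big(\frac{\Lambda^2s\log N\,\log(T|\Theta|)}{\gamma^3}\Big).
$$

*Proof.* The return of auditor $(\ell,Z^\ell)$ in round $t$ involves only earlier entries of its log. Lemma 2 therefore applies conditionally on the coins and on everything before $b^t$ is drawn. The auditor's wealth starts at $\mu_\ell(Z^\ell)$ and ends at most at $W$. By Lemma 3,

$$
\eta_\ell\,\mathbf E\sum_t\Big(A^t_\ell\big(x^t;F^t(x^t)\big)-\frac\gamma{2\Lambda}\Big)\le1+\log(\Lambda+1)+\mathbf E\log\frac1{\mu_\ell(Z^\ell)}.
$$

Each round contributes

$$
\alpha_\ell\log\frac{|\Theta|}{\alpha_\ell}+(1-\alpha_\ell)\log\frac1{1-\alpha_\ell}\le\alpha_\ell\big(1+\log(T|\Theta|)\big)
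$$

to the last expectation. Since $\alpha_\ell T\ge1$, the right side is $O(\alpha_\ell T\log(T|\Theta|))$. Finally, $\alpha_\ell T/\eta_\ell=16\Lambda^2s\log N/\gamma^3$ at every level. ∎

## E Proof of Theorem 1

### Step 1: Prototypes

Sauer's lemma gives $|\Theta|\le(T_0N+1)^d$, so $\log|\Theta|=O(d\log T)$.

Let $\zeta$ be the supremum, over users, of the $\mathcal D$-probability that the user's response curve differs from that of its prototype. The sets $\{x:F_c(x)\ne F_{c'}(x)\}$ have at most $(2T_0N+1)^{2d}$ traces on $2T_0$ contexts. Double sampling gives $\mathbf E\zeta=O(d\log T/T_0)$.

The first $T_0$ rounds add at most $T_0$ to the regret. We condition on them until Step 5.

### Step 2: A fixed context

Fix $x$ and the interaction, and let $J(x)$ count the rounds with $F^t(x)\ne\theta^t(x)$. Apply (4), replace $F^t$ by $\theta^t$ at cost $J(x)$, and use Lemmas 1 and 4. Then change $\theta^t$ back to $F^t$ inside each $A^t_\ell$, which costs at most $2J(x)$ per level. This yields

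$$
\sup_{j,p}\sum_tU^t(x,j,p)\le\mathbf E_{\rm coins}\sum_t\Phi^t(x)+(9\Lambda+1)\gamma T+(2\Lambda+1)J(x),
$$

where $\Phi^t(x)=V^t(x)+\sum_\ell A^t_\ell(x;F^t(x))$.

### Step 3: The realized contexts

The function $\Phi^t$ is determined by the past, $u^t$, $c^t$, $\omega^t$ and the coins. The context $x^t$ is independent of these, so

$$
\mathbf E\int\Phi^t\,d\mathcal D=\mathbf E\,\Phi^t(x^t).
$$

Moreover $\int J\,d\mathcal D\le\zeta T$. By Step 2 and Lemma 5, the expected benchmark is at most

$$
\mathbf E\sum_tV^t(x^t)+O\Big(\Lambda\gamma T+\Lambda\zeta T+\frac{\Lambda^3s\log N\,\log(T|\Theta|)}{\gamma^3}\Big).
$$

### Step 4: The platform's earnings

The accountant's final wealth is at most $W$. Lemma 3 and $\log(1+R_0)\ge R_0-\gamma^2/4$ give

$$
\mathbf E\sum_t\kappa(b^t)\big(f^t(x^t)(b^t)-y^t\big)\le\frac{\gamma T}2+\frac{2+2\log(\Lambda+1)}\gamma .
$$

The expected gap of $b^t$ is at most $\gamma$. Expected earnings are therefore at least $\mathbf E\sum_tV^t(x^t)-O(\gamma T+\Lambda/\gamma)$.

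### Step 5: Combination

Subtract Step 4 from Step 3 and average over the first $T_0$ rounds. Since $\Lambda$ and $\log N$ are $O(\log T)$,

$$
\mathrm{Regret}(T)=O\Big(\gamma T\log T+\frac{sd\log^5T}{\gamma^3}+\sqrt{dT}\log^2T\Big).
$$

The theorem follows from $\gamma_0\le\gamma<2\gamma_0$ and $d\le T$. ∎

## F Proof of Theorem 2

As in Kleinberg and Leighton (2003), we hide a small advantage in a flat utility curve. The additional task is to make one quasi-linear population carry a separate advantage for each of many lists.

### Step 1: Layout

Let $k=\lfloor n/(2s)\rfloor$, so that $sk\ge n/4$. Fix integers $r\in[k]$ and $q\ge4$. Take $sr$ origins and $k$ disjoint groups of $s$ targets. Each origin and group form a list, and $\mathcal D$ is uniform on these $M=srk$ lists. The remaining pairs form singleton lists of probability zero.

Each list in the support has a *secret* $(j,h)$, consisting of one of its targets and an index $h\in[q]$. Draw the secrets uniformly among all assignments that name each target at most $2r$ times. Given the other secrets, fewer than $s/2$ targets of a list are full. Its secret is then uniform on some $B\ge sq/2\ge2$ values.

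We first use signed costs in $[-1/2,1]$ and offers in $[-2,1]$. Applying $c\mapsto(2+c)/3$ to both produces costs in $[1/2,1]$ and offers in $[0,1]$, and divides all utilities by three.

### Step 2: Cost distributions

Put

$$
m=\frac1{6q},\qquad\delta=\frac m2,\qquad\phi_h=\frac12+\Big(h-\frac14\Big)m,\qquad p_h=1-\frac1{2\phi_h}.
$$

Then $\phi_h\in(1/2,2/3)$, $\delta<p_h<1/4$ and $p_{h+1}-p_h\ge9m/8>2\delta$.

Let a label $H$ equal $0$ with probability $1/2$, each $h\in[q]$ with probability $m$, and $\infty$ with probability $1/3$. Let $\xi,\xi'$ be fair bits. Give the origin the value $0$, $p_H+\delta\xi$ or $1$ in these three cases, and give the target the value $\delta\xi'$. The signed cost is their difference.

In the *flat* law, $H,\xi,\xi'$ are independent. The offers $p_h-\delta$, $p_h$ and $p_h+\delta$ then have expected utilities

$$
\Big(\frac1{2\phi_h}+\frac m2\Big)\Big(\phi_h-\frac m2\Big),\qquad\frac12,\qquad\Big(\frac1{2\phi_h}-\frac m2\Big)\Big(\phi_h+\frac m4\Big).
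$$

All are at most $1/2$, because $1/4\le\phi_h^2\le1/2$. The other atoms, $-\delta,0,1-\delta,1$, also yield at most $1/2$. Utility is maximized at an atom, so no offer yields more than $1/2$.

The law *planted at $h$* differs only in that, given $H=h$ and $\xi$, we have $\xi'=\xi$ with probability $(1+\rho)/2$. Write $\beta=m\rho/4$. Acceptance probabilities change only in the window $[p_h-\delta,p_h+\delta)$. There they change by $\beta$ and stay in $[1/2,2/3]$. The offer $p_h$ now yields at least $1/2+3\beta/4$.

A list with secret $(j,h)$ has the law planted at $h$ on target $j$, and the flat law on its other targets. Only these marginal laws affect the feedback.

### Step 3: The secrets stay hidden

Assume that

$$
\beta^2\le\frac{Msq}{72\,T}. \tag{5}
$$

Fix a list $x$ and all other secrets. Let $P_\nu$ be the law of the transcript and the algorithm's coins when $x$ has secret $\nu$. Let $P_0$ be the corresponding law when all targets of $x$ are flat.

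An offer on $x$ lies in the window of at most one secret. For that secret it contributes divergence at most $9\beta^2/2$, by the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. The chain rule gives

$$
\frac1B\sum_\nu\mathrm{KL}(P_0\|P_\nu)\le\frac{9\beta^2T}{2MB}\le\frac18 .
$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Consider the event that the algorithm, if shown $x$ in round $t$, would make an offer in the window of $\nu$. These events are disjoint for different $\nu$. Their average probability under the respective $P_\nu$ is thus at most $1/B+1/4\le3/4$.

Every miss loses at least $3\beta/4$ against the best offer for the population, and the benchmark earns at least as much as that offer in expectation. After rescaling, the regret averaged over secrets is at least $\beta T/16$.

### Step 4: Realization by quasi-linear users

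Draw $(H_i,\xi_i)$ independently for all origins $i$. Origin $i$ *votes* on target $j$ if its list containing $j$ has a secret $(j,h)$ with $H_i=h$. Let $\xi'_j$ be the majority of the voters' bits, with ties decided by a fair coin.

If $i$ does not vote on $j$, then $\xi'_j$ is fair given $(H_i,\xi_i)$. If $i$ votes along with $Q$ others, then $\xi'_j=\xi_i$ with probability $(1+\rho_Q)/2$, where

$$
\rho_Q=2^{-Q}\binom Q{\lfloor Q/2\rfloor}\ge\frac1{2\sqrt{Q+1}}.
$$

The law of $Q$ is the same for all potential voters on $j$, and $\mathbf EQ\le2rm$. Jensen's inequality gives $\mathbf E\rho_Q\ge1/(2\sqrt{1+2rm})$. Replacing $\xi'_j$ by a fresh bit with a suitable probability yields any smaller correlation exactly. Hence one population realizes all the required laws whenever

$$
\beta\le\frac1{48\sqrt{q(q+r)}}. \tag{6}
$$

To rescale, map origin values $v$ to $(2+v)/3$ and target values $v$ to $v/3$. All values then lie in $[0,1]$, and every origin is strictly preferred to every target.

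### Step 5: Parameters

For part (a), let $\varepsilon=\min\{1,(sn/T)^{1/4},(n^2/T)^{1/3}\}$ and

$$
r=\min\{k,\lceil\varepsilon^{-2}\rceil\},\qquad q=4\Big\lceil\min\Big\{\frac1\varepsilon,\frac1{r\varepsilon^2}\Big\}\Big\rceil,\qquad\beta=\frac\varepsilon{432}.
$$

Then $q\le8/\varepsilon$ and $qr\le12/\varepsilon^2$, which gives (6). Also $rq\ge4\min\{k/\varepsilon,\varepsilon^{-2}\}$, so

$$
Msq\ge\min\Big\{\frac{n^2}{4\varepsilon},\frac{sn}{\varepsilon^2}\Big\}\ge\frac{T\varepsilon^2}4 .
$$

This gives (5), and the regret is $\Omega(\varepsilon T)$.

For part (b), draw the cost of each origin–target pair independently from its rescaled law, and give all other pairs of distinct items cost one. Costs in $[1/2,1]$ always satisfy the triangle inequality, so (6) is replaced by $\rho\le1$.

Take $\varepsilon=\min\{1,(n^2/T)^{1/3}\}$, $r=k$, $q=4\lceil1/\varepsilon\rceil$ and $\beta=\varepsilon/432$. Then $\rho=24q\beta\le1$ and $Msq\ge n^2/(4\varepsilon)\ge T\varepsilon^2/4$. So (5) holds, and the regret is again $\Omega(\varepsilon T)$. ∎

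## G Proofs of the Corollaries

**Corollary 1.** For quasi-linear users, choose the best of three bounds: always offering zero, Proposition 1, and Theorem 1 with $d=n$. For hemimetric users, use the first two. Theorem 2 gives matching lower bounds with i.i.d. users. ∎

**Corollary 2.** Run two copies of the algorithm, with unordered pairs $\{i,j\}$, $i<j$, as contexts. The first prices $i\to j$, with cost $v_i-v_j$ if the user picks $i$ and cost $2$ otherwise. The second prices $j\to i$ in the same way. Both commit to an offer. The relevant offer is shown, and the other copy records a rejection.

Each copy faces the protocol of Section 2, and the two regrets add up. Each acceptance set is an intersection of two sets from classes of VC dimension at most $n$, so $d=O(n)$. Theorem 1 and Proposition 1 give the upper bound. Theorem 2(a) gives the lower bound, since its users always pick the origin. ∎

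**Corollary 3.** Take $s=1$, gains equal to one, costs $1-\langle v^t,x\rangle$ and price $1-p$. The pseudo-dimension is at most $d$, so Theorem 1 applies.

For the lower bound, use Theorem 2(a) with $n=d$. The buyer's value there is $(1-v_i)+v_j$, which is linear in the context vector with ones in coordinates $i$ and $j$. For $d\le T\le d^5$, the minimum in that theorem equals $d^{1/4}T^{3/4}$. ∎
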